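\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{thmA}{Theorem A}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Elementary analysis of loss probabilities]{An Elementary Proof of the
Asymptotics of Loss Probabilities in $GI/M/m/n$ Queueing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper gives a short self-contained proof of Abramov's theorems on the loss
probability of the $GI/M/m/n$ queue with a large number $n$ of waiting places.
Everything is derived from one level-crossing inequality, by multiplying it by
power series with nonnegative coefficients. No Tauberian theorem, renewal
theorem or complex analysis is used. For load $\varrho\le1$ and interarrival
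times of finite variance, the method gives a two-sided bound valid for every
$n$. The bound shows that the loss probability is asymptotically independent of
$m$ when $\varrho<1$, $(1-\varrho)n$ has a finite limit, the normalized second
moments of the interarrival times converge and the third moments are bounded.
Here $m$ may be fixed or grow as $o(n)$.
\end{abstract}
\maketitle

\section{\bf Introduction}
\noindent The proportion of customers rejected by a many-server queue has been
studied since the time of Erlang. For renewal input its exact expression is
cumbersome, and one asks how it behaves when the waiting room is large,
particularly when the load is close to 1.

Throughout, the system has $m\ge1$ servers and $n\ge0$ waiting places, so that
it holds at most $N=m+n$ customers. Service times are exponential with rate
$\mu$. Interarrival times have distribution function $A$, mean
$1/\lambda\in(0,\infty)$ and transform
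$\alpha(s)=\int_0^\infty\e^{-sx}\dd A(x)$. Put
\[
\varrho=\frac{\lambda}{m\mu},\qquad
\varrho_r=\int_0^\infty(m\mu x)^r\,\dd A(x),
\]
and let $p_{m,n}$ be the stationary probability that an arriving customer is
lost.

For $m=1$, Miyazawa \cite{Miyazawa} expressed the loss probability through a
generating function. Its asymptotic behavior was studied by Baiocchi
\cite{Baiocchi}, Choi, Kim and Wee \cite{CKW} and Abramov \cite{A2002}, and in
heavy traffic also by Whitt \cite{Whitt}. For $m>1$, Simonot \cite{Simonot} and
Choi et al.\ \cite{CKKW} compared the stationary distributions of the finite
and infinite systems, and Kim and Choi \cite{KC} found the asymptotic loss
probability with batch arrivals. These three papers use analytic methods.

Abramov \cite{A2007} treated general $m$ for each fixed load, and also for load
tending to 1 from the left, where the leading term does not depend on $m$. His
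argument reduces an array of recurrence relations, indexed by $n$, to a single
recurrence of convolution type. It then applies an asymptotic theorem of
Tak\'acs \cite{T1967}, a Tauberian theorem of Postnikov \cite{Postnikov}, the
stationary distribution of the $GI/M/m$ queue, and an expansion of the
characteristic root due to Subhankulov \cite{Subhankulov}. The survey
\cite[Section 5]{A2010} regards this route as much easier than the analytic
ones, but notes that the reduction holds only in the limit and is technically
hard.

The present paper proves both theorems of \cite{A2007} directly. The proof is
simpler in two respects.

\smallskip
$\bullet$ The transition probabilities into states with idle servers are not
computed. Idle servers can only reduce the number of departures, and the
resulting inequality suffices for all the statements except the value of one
constant.

\smallskip
$\bullet$ The three asymptotic results just mentioned are not needed. Apart
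from basic facts on Markov chains, we use only geometric series and dominated
convergence. The critical and the heavy-traffic cases are read off from one
explicit bound, so no question of uniformity arises when $A$ varies with $n$.

\smallskip
The same bound removes the logarithm from the remainder in \cite{A2007} for
$\varrho=1$, $\varrho_3<\infty$, and allows $m=o(n)$ in the heavy-traffic
theorem.

The ingredients are classical. Level crossing is a standard device, and for
$m=1$ the equalities of Lemma \ref{cross} amount to the recurrence of
\cite{Miyazawa} and \cite{A2002}. Identity \eqref{factor} is the elementary,
skip-free case of the Wiener--Hopf factorization \cite[Chapter XII]{F2}. For
$\varrho=1$, relation \eqref{key} is a version of the last-renewal identity of
discrete renewal theory \cite[Chapter XIII]{F1}, and for $m=1$ the improved
remainder also follows from Lorden's inequality \cite{Lorden}. What this paper
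adds is the observation that the many-server \emph{inequality} survives the
factorization and then controls its own error term.

Section 2 explains the idea, and Section 3 states the theorems. Section 4
contains the basic inequalities. Theorem \ref{t1} is deduced from them in
Sections 5 and 6, and Theorem \ref{t2} in Section 7. Section 8 gives an example.
The constant in the case of fixed $\varrho<1$ involves the classical formula for
the delay probability in the $GI/M/m$ queue. This formula is quoted in
\cite{A2007}; for completeness we prove it in the Appendix.

\section{\bf Heuristic remarks}
\noindent This section is motivation only. Count the free places in the system
rather than the customers. Between two arrivals their number grows by the number
$D$ of services that $m$ busy servers would complete, and each admitted customer
takes one place. Away from the boundaries we therefore have a random walk with
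steps $D-1$.

For $\varrho\le1$ the characteristic equation $\EE z^D=z$ has the roots 1 and
$\sigma\le1$, which merge as $\varrho\to1$. This merging is what makes heavy
traffic delicate, so we divide out both roots:
\[
\EE z^D-z=(1-z)(\sigma-z)w(z).
\]
The series $w$ has nonnegative coefficients. After the division, the balance
equations say that a weighted sum of the probabilities of $k,k-1,\dots,0$ free
places equals $p_{m,n}\sigma^{-k-1}$, the weights being the coefficients of $w$.
For $\sigma$ near 1, summation over $k$ suggests
\[
p_{m,n}\approx\frac{w(1)}{\sigma^{-1}+\dots+\sigma^{-n}}.
\]
Idle servers affect only about $m$ terms of a sum of about $n$ comparable terms,
which explains why $m$ disappears. Lemma \ref{bound} makes this precise.

\section{\bf Statement of the main results}
\noindent For $\varrho\le1$ let $\sigma=\sigma_m$ be the root of smallest modulus
of $z=\alpha(m\mu-m\mu z)$. Put
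\[
\varphi_j=\alpha(j\mu),\qquad
C_j=\prod_{i=1}^j\frac{1-\varphi_i}{\varphi_i},\qquad C_0=1.
\]

\begin{thm}\label{t1}
Fix $m\ge1$, $\mu$ and $A$, and let $n\to\infty$. For $\varrho>1$,
\begin{equation}\label{over}
p_{m,n}\to\frac{\varrho-1}{\varrho}.
\end{equation}
For $\varrho=1$ and $\varrho_2<\infty$,
\begin{equation}\label{crit2}
np_{m,n}\to\frac{\varrho_2}{2}.
\end{equation}
For $\varrho=1$ and $\varrho_3<\infty$,
\begin{equation}\label{crit3}
p_{m,n}=\frac{\varrho_2}{2n}+O\Big(\frac1{n^2}\Big).
\end{equation}
For $\varrho<1$,
\begin{equation}\label{under}
\frac{p_{m,n}}{\sigma^n}\to K_m\,[1+m\mu\,\alpha'(m\mu-m\mu\sigma)],
\end{equation}
where
\begin{equation}\label{K}
K_m=\Big[1+(1-\sigma)\sum_{j=1}^m\binom mj
\frac{C_j\theta_j}{1-\varphi_j}\Big]^{-1},\qquad
\theta_j=\frac{m(1-\varphi_j)-j}{m(1-\sigma)-j}.
\end{equation}
If $j=m(1-\sigma)$, the last fraction is $0/0$ and is to be read as
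$\theta_j=1+m\mu\alpha'(j\mu)$.
\end{thm}

In the second theorem $A$ and $\mu$ may depend on $n$.

\begin{thm}\label{t2}
Suppose that $\varrho=1-\varepsilon$ with $\varepsilon=\varepsilon(n)>0$ and
$\varepsilon n\to C\in[0,\infty)$ as $n\to\infty$. Suppose also that $\varrho_3$
stays bounded and $\varrho_2\to\widetilde\varrho_2$. Let $m\ge1$ be fixed or,
more generally, let $m=o(n)$. Then for $C>0$
\begin{equation}\label{heavy}
p_{m,n}=\frac{\varepsilon\,\e^{-2C/\widetilde\varrho_2}}
{1-\e^{-2C/\widetilde\varrho_2}}\,[1+o(1)],
\end{equation}
and for $C=0$
\begin{equation}\label{heavy0}
p_{m,n}=\frac{\widetilde\varrho_2}{2n}+o\Big(\frac1n\Big).
\end{equation}
\end{thm}

These are Theorems 3.1 and 3.2 of \cite{A2007}, where the remainder in
\eqref{crit3} is $O(n^{-2}\log n)$ and $m$ is fixed. We have corrected two
misprints. The statement in \cite{A2007} defines $\varrho_r$ with $\mu x$,
whereas its proof uses $m\mu x$; Section 8 shows that the latter is necessary.
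Also, the factors of $C_j$ are printed there with the index $j$ in place of $i$.

\section{\bf Derivation of the inequalities for the loss probability}
\noindent Write $p=p_{m,n}$. Give each server a Poisson clock of rate $\mu$,
whose ring ends the service in progress if there is one. Let $D$ be the total
number of rings during an interarrival time. Then
$f(z):=\EE z^D=\alpha(m\mu-m\mu z)$. Put
\[
g_l=\PP\{D>l\},\qquad g(z)=\sum_{l\ge0}g_lz^l=\frac{1-f(z)}{1-z}.
\]
Since $\sum_{l<D}\binom l{r-1}=\binom Dr$ and $D$ is mixed Poisson,
\begin{equation}\label{moments}
\sum_{l\ge0}\binom l{r-1}g_l=\EE\binom Dr=\frac{\varrho_r}{r!},\qquad r\ge1.
\end{equation}
In particular $g(1)=1/\varrho$.

The number of customers just after an arrival epoch is an irreducible Markov
chain on $\{1,\dots,N\}$. In the stationary regime, let $Z$ be the number of
free places just after an arrival epoch, and let $Y$ be the number of free
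places found by the next customer. Then $p=\PP\{Y=0\}>0$, the variable
$\max(Y-1,0)$ is distributed as $Z$, and the number $D$ of rings between the two
arrivals is independent of $Z$. Put $q_k=\PP\{Z=k\}$ and $Q(z)=\sum_kq_kz^k$.
Note that $q_k=0$ for $k\ge N$.

For power series $U$ and $V$, write $U\preceq V$ if their coefficients satisfy
$U_k\le V_k$ for all $k$, \emph{with equality for $k\le n$}. This relation is
preserved under multiplication by a series with nonnegative coefficients.

\begin{lem}\label{cross}
For every value of the load, $Q(z)\,[1-g(z)]\preceq p$.
\end{lem}

\begin{proof}
Each departure needs a ring, so $Y\le Z+D$. If $Y\le n$, then at least $m$
customers were present throughout the interarrival time, so every ring caused a
departure and $Y=Z+D$. Hence
\[
\PP\{Z+D\le k\}\le\PP\{Y\le k\},\quad\text{with equality for }k\le n.
\]
The left side is $\PP\{Z\le k\}-\sum_{j\le k}q_jg_{k-j}$. The right side is $p$
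for $k=0$ and $\PP\{Z\le k-1\}$ for $k\ge1$. Subtracting $\PP\{Z\le k-1\}$ from
both sides gives the assertion for the coefficient of $z^k$.
\end{proof}

For the rest of this section let $\varrho\le1$. On $[0,1]$ the function $g$
increases strictly from $g_0<1$ to $1/\varrho\ge1$, so it takes the value 1 at
exactly one point. This point is a root of $f(z)=z$, and $|g(z)|<1$ for all $z$
of smaller modulus, so it is $\sigma$. Thus $0<\sigma<1$ for $\varrho<1$, and
$\sigma=1$ for $\varrho=1$. Dividing $g(\sigma)-g(z)$ termwise by $\sigma-z$, we
obtain
\begin{equation}\label{factor}
1-g(z)=(\sigma-z)\,w(z),
\end{equation}
where
\begin{equation}\label{w}
w(z)=\sum_{i\ge0}w_iz^i
=\sum_{l\ge1}g_l\,(\sigma^{l-1}+\sigma^{l-2}z+\dots+z^{l-1}).
\end{equation}
All the $w_i$ are nonnegative. By Jensen's inequality,
\begin{equation}\label{w0}
\sigma w_0=1-g_0=\alpha(m\mu)\ge\e^{-1/\varrho}.
\end{equation}

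Now multiply the relation of Lemma \ref{cross} by
$(\sigma-z)^{-1}=\sum_k\sigma^{-k-1}z^k$. This gives the key relation
\begin{equation}\label{key}
\sum_{i+j=k}w_iq_j\le p\,\sigma^{-k-1}\quad(k\ge0),
\qquad\text{with equality for }k\le n.
\end{equation}
Keeping only the term $i=0$ and using \eqref{w0}, we also get
\begin{equation}\label{q}
q_k\le\e^{1/\varrho}\,p\,\sigma^{-k}.
\end{equation}

Put $W=w(1)$ and $R=\sum_i\min(i,N)\,w_i$. By \eqref{w} and \eqref{moments},
\begin{equation}\label{WR}
W\le\sum_l l\,g_l=\frac{\varrho_2}2,\qquad
R\le\sum_i i\,w_i\le\sum_l\binom l2g_l=\frac{\varrho_3}6.
\end{equation}

\begin{lem}\label{bound}
If $\varrho\le1$ and $\varrho_2<\infty$, then for all $m\ge1$ and $n\ge0$
\[
0\le\frac Wp-\sum_{k=1}^n\sigma^{-k}\le\sigma^{-N}\big(m+\e^{1/\varrho}R\big).
\]
\end{lem}

\begin{proof}
Split the sum $W=\sum_{i,j}w_iq_j$ according to the value of $i+j$. By
\eqref{key}, the terms with $i+j<n$ contribute exactly
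$p\sum_{k=1}^n\sigma^{-k}$, and those with $n\le i+j<N$ contribute at most
$mp\sigma^{-N}$. For each $i$ there are $\min(i,N)$ indices
$j\in\{0,\dots,N-1\}$ with $i+j\ge N$. By \eqref{q}, the remaining terms
therefore contribute at most $\e^{1/\varrho}p\sigma^{-N}R$.
\end{proof}

\section{\bf The proof of (\ref{over})--(\ref{crit3})}
\noindent Let $\varrho>1$. Since $g(1)=1/\varrho<1$, the series
$u(z)=[1-g(z)]^{-1}=\sum_{r\ge0}g(z)^r$ has nonnegative coefficients $u_k$ with
sum $\varrho/(\varrho-1)$. Lemma \ref{cross} gives $Q\preceq pu$, and hence
\[
p\sum_{k=0}^nu_k\le1\le p\sum_{k=0}^\infty u_k.
\]
The $u_k$ do not depend on $n$, so \eqref{over} follows.

Let $\varrho=1$ and $\varrho_2<\infty$. Then $\sigma=1$ and
$W=\sum_l l\,g_l=\varrho_2/2$, and Lemma \ref{bound} reads
\[
n\le\frac{\varrho_2}{2p}\le n+m+\e R.
\]
Since $\sum_iw_i<\infty$, dominated convergence gives
$R/N=\sum_i\min(i/N,1)\,w_i\to0$. This proves \eqref{crit2}. If
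$\varrho_3<\infty$, then $R$ is bounded by \eqref{WR}. Thus
$\varrho_2/(2p)=n+O(1)$, which is \eqref{crit3}.

\section{\bf The proof of (\ref{under})}
\noindent Let $\varrho<1$. By \eqref{w}, $W\le g(1)/(1-\sigma)<\infty$, with no
further assumption on the moments. Let $L_n=N-Z$ be the number of customers just
after an arrival epoch. The case $k=n$ of \eqref{key} is the identity
\begin{equation}\label{exact}
p\,\sigma^{-n-1}=\sum_{i\ge0}w_i\,\PP\{L_n=m+i\}.
\end{equation}
It remains to let $n\to\infty$ in it.

The identity shows that $p\le W\sigma^{n+1}$, so \eqref{q} yields
\begin{equation}\label{tight}
\PP\{L_n=l\}\le\e^{1/\varrho}\,W\sigma^{l-m+1}\qquad\text{for all $n$ and $l$}.
\end{equation}
Let $P_{jl}$ be the transition probabilities of the number of customers just
after arrivals in the $GI/M/m$ queue with unlimited waiting room. Transitions
into a state $l<N$ are not affected by the finite capacity, so
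\[
\PP\{L_n=l\}=\sum_j\PP\{L_n=j\}\,P_{jl},\qquad l<N.
\]
By \eqref{tight} and dominated convergence, every pointwise subsequential limit
of the distributions of $L_n$ has total mass 1 and is stationary for $(P_{jl})$.
An irreducible chain has at most one stationary distribution. Hence
$\PP\{L_n=l\}\to\pi_{l-1}$, where $\pi_j$ is the stationary probability that an
arrival to the $GI/M/m$ queue finds $j$ customers.

By Theorem A of the Appendix, $\pi_j=K_m(1-\sigma)\sigma^{j-m}$ for $j\ge m-1$.
As $\sum_iw_i<\infty$, identity \eqref{exact} gives
\[
\frac p{\sigma^n}\to\sigma\sum_{i\ge0}w_i\pi_{m+i-1}=K_m(1-\sigma)\,w(\sigma).
\]
Finally, $f(z)-z=(1-z)(\sigma-z)w(z)$ by \eqref{factor}. Differentiation at
$z=\sigma$ gives
\[
(1-\sigma)w(\sigma)=1-f'(\sigma)=1+m\mu\,\alpha'(m\mu-m\mu\sigma),
\]
and \eqref{under} follows.

\section{\bf The proof of Theorem \ref{t2}}
\noindent Setting $z=1$ in \eqref{factor} gives
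\begin{equation}\label{root}
1-\sigma=\frac{\varepsilon}{\varrho W}.
\end{equation}
By \eqref{w0} we have $W\ge w_0\ge\e^{-1/\varrho}$, so $\sigma\to1$. From
\eqref{w}, \eqref{moments} and the inequality $1-\sigma^i\le i(1-\sigma)$,
\[
0\le\frac{\varrho_2}2-W=\sum_{l\ge1}g_l\sum_{i=0}^{l-1}(1-\sigma^i)
\le(1-\sigma)\frac{\varrho_3}6\to0.
\]
Thus $W\to\widetilde\varrho_2/2>0$. By \eqref{root},
$n(1-\sigma)\to c:=2C/\widetilde\varrho_2$, and so $-n\log\sigma\to c$.

Divide the inequality of Lemma \ref{bound} by $n$. Its right side then tends to
zero, because $m=o(n)$, $\sigma^{-N}\to\e^c$ and $R\le\varrho_3/6$. Therefore
\[
\lim_{n\to\infty}\frac W{np}
=\lim_{n\to\infty}\frac1n\sum_{k=1}^n\sigma^{-k}=\int_0^1\e^{ct}\,\dd t.
\]
For $C=0$ this says that $np\to\widetilde\varrho_2/2$, which is \eqref{heavy0}.
For $C>0$ it says that $np\to C/(\e^c-1)$. Since $\varepsilon n\to C$, this is
\eqref{heavy}.

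\section{\bf An example}
\noindent Take Poisson arrivals and $\varrho=1$, so that $\varrho_2=2$ for every
$m$. The stationary probabilities of $0,1,\dots,N$ customers are proportional to
$1,1,\dots,1$ for $m=1$, and to $1,2,\dots,2$ for $m=2$. Hence
\[
p_{1,n}=\frac1{n+2},\qquad p_{2,n}=\frac1{n+5/2}.
\]
At $n=100$ these are $0.00980$ and $0.00976$, while $\varrho_2/(2n)=0.01$.

Both expressions differ from $1/n$ by a term of exact order $n^{-2}$, so the
order of the remainder in \eqref{crit3} cannot be improved. The example also
confirms the normalization of $\varrho_2$. For $m=2$ we have $np_{2,n}\to1$,
whereas $\frac12\int_0^\infty(\mu x)^2\dd A(x)=\frac14$.

\section*{\bf APPENDIX}
\noindent The following classical result is used only in Section 6, where the
existence of the stationary distribution $(\pi_j)$ was also established. The
geometric form is due to Kendall \cite{Kendall}. The constant, and the use of
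binomial moments to find it, are due to Tak\'acs (see \cite{T1962}).

\begin{thmA}
In the $GI/M/m$ queue with $\varrho<1$, the stationary probability that an
arrival finds $j$ customers is $\pi_j=K_m(1-\sigma)\sigma^{j-m}$ for $j\ge m-1$,
with $K_m$ given by \eqref{K}.
\end{thmA}

\begin{proof}
The chain of the numbers found by arrivals moves up by at most one, and for
$y\ge m$ it moves from $x$ to $y$ with probability $\PP\{D=x+1-y\}$. The ratio
$\pi_{j+1}/\pi_j$ is the mean number of visits to $j+1$ between successive
visits to $j$. These visits all precede the first step into $\{0,\dots,j\}$, so
the ratio has the same value $s$ for all $j\ge m-1$. Summability gives $s<1$,
and the balance equation at $m$ gives $s=f(s)$. Thus $s=\sigma$, and the formula
holds with $K=\sum_{j\ge m}\pi_j$ in place of $K_m$.

To find $K$, let $V(t)$ be the number of customers at time $t$ after a
stationary arrival, with further arrivals suppressed. Since
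$\PP\{V(0)=m+i\}=\pi_{m-1}\sigma^i$ for $i\ge0$,
\[
\PP\{V(t)=m\}=\sum_{i\ge0}\pi_{m-1}\sigma^i\,\e^{-m\mu t}\frac{(m\mu t)^i}{i!}
=\pi_{m-1}\e^{-m\mu(1-\sigma)t}.
\]
Put $B_j=\sum_{x<m}\binom xj\pi_x$ and
$b_j(t)=\sum_{x<m}\binom xj\PP\{V(t)=x\}$. Then $B_0=1-K$ and $B_m=0$, and by
stationarity $\int_0^\infty b_j\,\dd A=B_j$. The process $V$ is a pure death
process with rates $\mu\min(x,m)$. For $1\le j\le m$, its forward equations and
Pascal's rule give
\begin{align*}
b_j'(t)&=-j\mu\,b_j(t)+(m-j)\mu\binom mj\PP\{V(t)=m\},\\
b_j(0)&=B_j+B_{j-1}-\binom mj\pi_{m-1}.
\end{align*}
The solution is
\[
b_j(t)=b_j(0)\,\e^{-j\mu t}+(m-j)\binom mj\pi_{m-1}\,
\frac{\e^{-j\mu t}-\e^{-m\mu(1-\sigma)t}}{m(1-\sigma)-j}.
\]
Integrate it against $A$, using $\alpha(m\mu-m\mu\sigma)=\sigma$:
\[
B_j=\varphi_j(B_j+B_{j-1})-\binom mj\pi_{m-1}
\Big[\varphi_j-\frac{(m-j)(\varphi_j-\sigma)}{m(1-\sigma)-j}\Big].
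\]
The bracket equals $\sigma\theta_j$. If $j=m(1-\sigma)$, the fraction in
$b_j(t)$ is replaced by $\mu t\e^{-j\mu t}$. Then $\varphi_j=\sigma$ and
$m-j=m\sigma$, so the bracket becomes $\sigma[1+m\mu\alpha'(j\mu)]$, which is
again $\sigma\theta_j$.

Since $\sigma\pi_{m-1}=K(1-\sigma)$, rearranging and multiplying by
$C_j/(1-\varphi_j)$ gives
\[
C_{j-1}B_{j-1}-C_jB_j=K(1-\sigma)\binom mj\frac{C_j\theta_j}{1-\varphi_j}.
\]
Sum over $j=1,\dots,m$. The left side telescopes to $1-K$, and hence $K=K_m$.
\end{proof}

\end{document}
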